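# Sensor Placement for Nonadaptive Global Output Regulation under Measurement Noise: An Exact Criterion for Triangular Growth Classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines which states of a lower triangular nonlinear uncertain system must be measured for global output regulation when every sensor is corrupted by bounded noise of unknown size. A class of systems is described by bounds $\phi_{ij}$ on the growth of the $i$th nonlinearity in the $j$th state, with $\phi_{ij}(s)/s$ nondecreasing. Each bound defines an explicit interval of state indices. We prove that a sensor set containing the tracking error suffices for the whole class if and only if it meets every interval. For sufficiency, we assume that the input gain has a known sign, the exosystem evolves in a compact set, and the steady states of the input and of the measured states admit smooth generic internal models. We then construct a smooth, time-invariant control law without parameter estimates. It gives input-to-state stability with respect to sensor noise and unmatched disturbances, and exponential regulation in their absence. For necessity, we exhibit an exactly known system of the class that no causal control law can make input-to-state stable, even in the practical sense. For power bounds, bounded noise can force this system to escape in finite time. The criterion is illustrated on a Duffing system and on a sixth-order system.

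## I. Introduction

Output regulation asks a feedback law to drive a tracking error to zero when the references and disturbances are produced by an exosystem [1]–[3]. Its standard solution attaches an internal model to the plant and stabilizes the resulting augmented system [4]. Unknown exosystem parameters can be estimated online [5]. They can also be absorbed into a generic internal model, which is a stable linear filter followed by a fixed nonlinear map [6], [7]. The second, nonadaptive, approach is pursued mainly for its robustness.

Lu, Guay, Harry, Wang and Cooper [8] used this approach to solve the global problem for second-order systems with an arbitrary smooth nonlinearity. Their controller measures the tracking error and the velocity, and it contains two internal models. Arbitrary relative degree was treated by error feedback in [9], for systems whose nonlinearities involve only the output and the inverse dynamics. Both works assume exact measurements. They leave open how many sensors a given nonlinearity requires, where the sensors should be placed, and whether robustness extends to the noise that the sensors introduce.

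Two extreme cases have been studied at length for stabilization. When all states are measured, strict-feedback systems can be made input-to-state stable (ISS) [10] with respect to measurement errors [11], [12], although stabilizability alone does not guarantee such robustness [13]. When only the first state is measured, fast growth in the other states can make global stabilization impossible [14]. Sufficient conditions in this case include linear growth [15], linear growth with an output-dependent rate [16], and state norm detectability [17]. Homogeneous designs [18], [19] allow the $i$th nonlinearity to grow in the $j$th state like a power with exponent below $i/(j-1)$. They come with ISS estimates [19], but they also restrict the growth in the output.

In this paper, we treat every sensor set that contains the tracking error. Suppose that the $i$th nonlinearity grows at most like $\phi_{ij}(|x_j|)$ in $x_j$, where $\phi_{ij}(s)/s$ is nondecreasing, and arbitrarily in $x_1$. For $2\le j\le i\le n$, define the interval of integers

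$$
I_{ij}=\{j,\dots,i\}\cup\Big\{1\le p<j:\ \lim_{s\to\infty}\phi_{ij}(s)\,s^{-\frac{i-p+1}{j-p}}=0\Big\}. \tag{1}
$$

Under the compactness, gain-sign and internal model assumptions of Section II, we show that ISS regulation is possible for all such systems exactly when each $I_{ij}$ contains a sensor.

The result has three features. First, one well-placed sensor can remove the growth restrictions on many unmeasured states. For example, two sensors and two internal models, as in [8], suffice for an integrator chain of any order with an arbitrary matched nonlinearity. Second, the controller needs no bound on the noise, and the asymptotic gain to the tracking error is linear, with a constant independent of the nonlinearities. Third, the converse applies to all causal control laws and uses a plant without uncertainty.

The design uses the high-gain differentiator [20], [21], dynamic scaling [16], and small-gain arguments [22]. Its new element is a staircase gain schedule, analyzed with a family of nested Lyapunov functions. The converse repeatedly halves a set of indistinguishable trajectories, in the spirit of data-rate lower bounds [23].

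Section II states the problem and the assumptions. Section III contains the design and the converse. Section IV gives applications, and Section V concludes.

**Notation:** $\|\cdot\|$ is the Euclidean norm, and $\operatorname{col}$ stacks vectors. $\|\delta\|_{[t_0,t]}$ and $\|\delta\|_\infty$ are the essential suprema of $\|\delta\|$ on $[t_0,t]$ and $[0,\infty)$. $\mathcal K_\infty$ is the set of continuous, strictly increasing, unbounded functions on $[0,\infty)$ that vanish at zero. A function $g(\zeta,\mu)$ is called *regular* if it is continuous, locally Lipschitz in $\zeta$ uniformly in $\mu$, and $g(0,\mu)=0$. Differential inequalities hold almost everywhere.

## II. Problem Formulation and Assumptions

Consider the system

$$
\begin{aligned}
\dot x_i&=x_{i+1}+f_i(x_1,\dots,x_i,\mu)+d_i,\qquad 1\le i<n,\\
\dot x_n&=b(\mu)u+f_n(x,\mu)+d_n,\\
e&=x_1-h(\mu),
\end{aligned} \tag{2}
$$

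where $f_i$, $b$ and $h$ are smooth, $u\in\mathbb R$ is the input, $e$ is the tracking error, and $d$ is an unmodeled disturbance. The unmeasured vector $\mu=\operatorname{col}(v,w,\sigma)$ obeys

$$
\dot v=S(\sigma)v,\qquad \dot w=0,\qquad \dot\sigma=0, \tag{3}
$$

with $S(\cdot)$ smooth. A *sensor set* is a set $\mathcal P=\{p_1,\dots,p_r\}$ with $1=p_1<\dots<p_r\le n$. It provides the measurements

$$
y_1=e+\nu_1,\qquad y_k=x_{p_k}+\nu_k,\quad 2\le k\le r. \tag{4}
$$

The signal $\delta=\operatorname{col}(d,\nu)$ is measurable and bounded, and no bound on it is known.

**Assumption 1.** The vector $\mu$ lies in a known compact set $\mathbb M$ that is invariant for (3), and $0<b_-\le b(\mu)\le b_+$ on $\mathbb M$.

With derivatives taken along (3), the regulator equations have the solution

$$
\mathbf x_1=h,\qquad \mathbf x_{i+1}=\dot{\mathbf x}_i-f_i(\mathbf x_1,\dots,\mathbf x_i,\mu),\qquad \mathbf u=b^{-1}\big(\dot{\mathbf x}_n-f_n(\mathbf x,\mu)\big).
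$$

Let $\mathbf u_k=\mathbf x_{p_{k+1}}$ for $k<r$, and let $\mathbf u_r=\mathbf u$.

**Assumption 2.** For each $k$, there are a Hurwitz matrix $M_k$, a vector $N_k$, a continuous map $\eta_k^\star$ on $\mathbb M$, and a smooth function $\chi_k$ such that, along (3),

$$
\dot\eta_k^\star=M_k\eta_k^\star+N_k\mathbf u_k,\qquad \mathbf u_k=\chi_k(\eta_k^\star). \tag{5}
$$

After multiplication by a cutoff function, we take $\chi_k$ to have compact support.

**Remark 1.** Equations (5) are the generic internal models used in [8]. They exist trivially in stabilization problems, where $\mathbf u_k=0$. Suppose instead that $\mathbf u_k$ is polynomial in $v$ and that $S(\sigma)$ has simple imaginary eigenvalues. If $\sigma$ is known, (5) holds with a linear $\chi_k$ [3]. If $\sigma$ is unknown, it holds when the harmonics of $\mathbf u_k$ have distinct frequencies and nonzero amplitudes throughout $\mathbb M$ [7, Lemma 3]. We do not weaken these conditions.

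We call a system with state $\zeta$ and input $\delta$ *ISS with exponential decay* (eISS) if its solutions exist for all $t\ge0$ and satisfy

$$
\|\zeta(t)\|\le e^{-a_0t}\gamma(\|\zeta(0)\|)+\gamma(\|\delta\|_{[0,t]}) \tag{6}
$$

for all $\zeta(0)$, all $\delta$ and all $\mu(0)\in\mathbb M$. Here $a_0>0$, $\gamma\in\mathcal K_\infty$, and $\gamma(s)=O(s)$ as $s\to0$.

**Problem 1.** Find a smooth control law $\dot\vartheta=F_c(\vartheta,y)$, $u=H_c(\vartheta)$, and a continuous map $\vartheta^\star(\mu)$ such that the closed-loop system is eISS with state $\operatorname{col}(x-\mathbf x,\vartheta-\vartheta^\star)$ and input $\delta$.

For $\delta=0$, a solution of Problem 1 gives bounded trajectories and exponential convergence of $e$ from every initial state. For small $\delta$, estimate (6) excludes recurring bursts of large error.

Let $p(i)$ be the largest element of $\mathcal P$ that does not exceed $i$.

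**Assumption 3.** For each $i\notin\mathcal P$, with $p=p(i)$,

$$
f_i=o\Big(\sum_{j=p+1}^{i}|x_j|^{\frac{i-p+1}{j-p}}\Big)\quad\text{as }\|(x_{p+1},\dots,x_i)\|\to\infty,
$$

uniformly for $\mu\in\mathbb M$ and for $(x_1,\dots,x_p)$ in each bounded set.

This assumption does not restrict the growth in $x_1,\dots,x_p$, and it says nothing about $f_i$ for $i\in\mathcal P$.

For the converse, fix functions $\phi_{ij}(s)=s\,c_{ij}(s)$, where each $c_{ij}$ is continuous, nonnegative and nondecreasing on $[0,\infty)$. The *growth class* $\mathcal C(\phi)$ consists of the systems (2) for which some continuous $\psi$ gives

$$
|f_i|\le\psi(x_1)\Big(1+\sum_{j=2}^i\phi_{ij}(|x_j|)\Big),\qquad 1\le i\le n,\quad\mu\in\mathbb M. \tag{7}
$$

Every system (2) satisfying Assumption 1 belongs to some growth class. The exponent in (1) equals $1+(i-j+1)/(j-p)$ and increases with $p$, so $I_{ij}$ is indeed an interval.

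## III. Main Results

### A. Controller design for one block

The sensors divide (2) into blocks, and only the first state of each block is measured. We first study one block,

$$
\begin{aligned}
\dot\zeta&=g_0(\zeta,\xi_1,\delta,\mu),\\
\dot\xi&=A\xi+Bb(\mu)\big(u-\mathbf u(\mu)\big)+g(\zeta,\xi,\delta,\mu),\\
y&=C\xi+\nu=\xi_1+\nu .
\end{aligned} \tag{8}
$$

Here $(A,B,C)$ is a chain of $m\ge1$ integrators, $g=\operatorname{col}(g_1,\dots,g_m)$, and $\nu$ is one component of the input $\delta$. The state $\zeta$, which may be absent, will represent the preceding blocks. Besides Assumption 1, we suppose the following.

- **(B1)** The $\zeta$-subsystem is eISS with input $(\xi_1,\delta)$ and with data $a_0,\gamma$ in (6).
- **(B2)** The functions $g_0,\dots,g_m$ are regular in $(\zeta,\xi,\delta)$. For $i\ge1$, $g_i$ is independent of $\xi_{i+1},\dots,\xi_m$. For $i\ge2$, $g_i=o\big(\sum_{j=2}^i|\xi_j|^{i/(j-1)}\big)$ as $\|(\xi_2,\dots,\xi_i)\|\to\infty$, uniformly for $\mu\in\mathbb M$ and bounded $(\zeta,\xi_1,\delta)$.
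- **(B3)** The signal $\mathbf u$ has an internal model $(M,N,\eta^\star,\chi)$ as in Assumption 2.

The block controller is

$$
\begin{aligned}
\dot z&=L\big(Az+H(y-Cz)\big),& \dot\omega&=-\omega+\Gamma(y),& L&=\Lambda(\omega),\\
\dot\eta&=M\eta+Nu,& u&=L^mKz+\chi(\eta).&&
\end{aligned} \tag{9}
$$

The functions $\Gamma$ and $\Lambda\ge1$ are chosen in Section III-B. The matrices come from the following standard fact.

**Lemma 1.** *There are $H$, $K$ and a positive definite $P$ such that $A-HC$ is Hurwitz and $P\mathcal A(b)+\mathcal A(b)^TP<0$ for all $b\in[b_-,b_+]$, where*

$$
\mathcal A(b)=\begin{bmatrix}A&bBK\\ HC&A-HC\end{bmatrix}.
$$

*Proof.* Let $P_0>0$ solve $P_0A+A^TP_0-P_0BB^TP_0=-I$, and put $K=-B^TP_0/b_-$. Then $P_0(A+bBK)+(A+bBK)^TP_0\le-I$.

Choose $H_0$ and $P_1>0$ with $P_1(A-H_0C)+(A-H_0C)^TP_1=-I$. For $\theta\ge1$, put $H=\operatorname{diag}(\theta,\dots,\theta^m)H_0$. Denote the state of $\mathcal A(b)$ by $\operatorname{col}(X,z)$, and let $\tilde z_i=\theta^{m-i}(X_i-z_i)$. Then $\|X-z\|\le\|\tilde z\|$ and $\dot{\tilde z}=\theta(A-H_0C)\tilde z+bBKz$. The derivative of $X^TP_0X+\tilde z^TP_1\tilde z$ is therefore at most

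$$
-\|X\|^2+c_0\|X\|\|\tilde z\|-(\theta-c_0)\|\tilde z\|^2,
$$

with $c_0$ independent of $\theta$ and $b$. This form is negative definite for large $\theta$. ∎

The growth condition is used only through the next lemma.

**Lemma 2.** *Under (B2), for all $R\ge1$ and $\varepsilon>0$ there is $\ell$ with the following property. If $\lambda\ge\ell$, $X_j=\lambda^{1-j}\xi_j$ and $\|(\zeta,X,\delta)\|\le R$, then*

$$
\lambda^{-i}|g_i|\le\varepsilon\|(\zeta,X,\delta)\|,\qquad 1\le i\le m .
$$

*Proof.* Take $\lambda\ge1$. By (B2), there is $s_*$ such that $\|(\xi_2,\dots,\xi_i)\|\ge s_*$ implies

$$
|g_i|\le\frac{\varepsilon}{mR^m}\sum_{j=2}^i|\xi_j|^{\frac i{j-1}}=\frac{\varepsilon\lambda^i}{mR^m}\sum_{j=2}^i|X_j|^{\frac i{j-1}}\le\varepsilon\lambda^i\|X\|.
$$

In the remaining case, and always for $i=1$, the arguments of $g_i$ lie in a compact set independent of $\lambda$. Regularity then gives $|g_i|\le C_R\lambda^{i-1}\|(\zeta,X,\delta)\|$, with $C_R$ independent of $\lambda$. Take $\ell\ge C_R/\varepsilon$. ∎

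### B. Error dynamics

We scale the plant with a locally absolutely continuous function $\lambda(t)\ge L(t)$. This function is used only in the analysis and may differ from the controller gain. Let $X_i=\lambda^{1-i}\xi_i$, $Z=\operatorname{col}(X,z)$ and $D=\operatorname{diag}(0,\dots,m-1)$. Then

$$
\begin{aligned}
\dot X&=\lambda\big(AX+b(L/\lambda)^mBKz+\pi\big)-(\dot\lambda/\lambda)DX,\\
\pi&=\operatorname{col}(\lambda^{-1}g_1,\dots,\lambda^{-m}g_m)+\lambda^{-m}Bb\,(\chi(\eta)-\mathbf u).
\end{aligned} \tag{10}
$$

Note that $X_1=\xi_1$ and that, for fixed $(\xi,z)$, the norm $\|Z\|$ is nonincreasing in $\lambda$.

**Lemma 3.** *There are norms $U(Z)$, $W(Z)$ and constants $0<a\le1\le c$, depending only on $m$ and $b_\pm$, such that both norms lie between $\|Z\|$ and $c\|Z\|$ and*

$$
\dot U\le\lambda_*\big[-aU+c(|y|+|\nu|+\|\pi\|)\big]+c\frac{|\dot\lambda|}{\lambda}U \tag{11}
$$

*for some $\lambda_*(t)\in\{L(t),\lambda(t)\}$. At times when $\lambda=L$,*

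$$
\dot W\le L\big[-aW+c(|\nu|+\|\pi\|)\big]+c\frac{|\dot\lambda|}{\lambda}W. \tag{12}
$$

*Proof.* If $\lambda=L$, then

$$
\dot Z=L\big[\mathcal A(b)Z+\operatorname{col}(\pi,H\nu)\big]-(\dot\lambda/\lambda)\operatorname{col}(DX,0).
$$

By Lemma 1, a multiple of $(Z^TPZ)^{1/2}$ satisfies (12).

Next, let $|\cdot|_*$ be a quadratic Lyapunov norm for $A-HC$. Since $AX=(A-HC)X+H(y-\nu)$ and $L\le\lambda$, there are $a',c'>0$ with

$$
\begin{aligned}
\tfrac{d}{dt}|z|_*&\le L\big[-a'|z|_*+c'|y|\big],\\
\tfrac{d}{dt}|X|_*&\le\lambda\big[-a'|X|_*+c'(|z|_*+|y|+|\nu|+\|\pi\|)\big]+c'\tfrac{|\dot\lambda|}{\lambda}|X|_* .
\end{aligned}
$$

Take for $U$ a multiple of $\max\{|X|_*,\,2c'|z|_*/a'\}$. The derivative of a maximum equals that of an active entry almost everywhere. When the first entry is active, $c'|z|_*\le a'|X|_*/2$. Hence (11) holds for small $a$ and large $c$. ∎

We now complete the design. Set

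$$
\kappa=\frac a{8c},\quad \beta=\frac{5c}\kappa,\quad c_1=\frac{8c}a,\quad c_2=c_1c\,e^{5\beta/2},\quad Q=c_2+2 .
$$

For $k\ge0$, let $R_k=Q^k$ and $\bar\zeta_k=R_k+\gamma(R_{k+1})$. By Lemma 2 and the boundedness of $\chi$, we can choose an increasing sequence $\ell_k\ge R_k$, with $\ell_0\ge16\beta/a$, such that

$$
\lambda\ge\ell_k,\quad \|X\|\le c_1R_{k+2},\quad \|\zeta\|\le\bar\zeta_{k+1},\quad \|\delta\|\le R_k\quad\Longrightarrow\quad\|\pi\|\le1. \tag{13}
$$

One further lower bound on $\ell_0$, independent of $\ell_1,\ell_2,\dots$, is imposed in Lemma 6.

Let $\Lambda$ be smooth and nondecreasing, with $\Lambda\ge\ell_0/2$ and $\Lambda(\omega)=\omega$ for $\omega\ge\ell_0$. Let $\Gamma$ be a smooth even staircase, nondecreasing in $|y|$, with

$$
\Gamma(y)=\omega^\star:=\kappa\ell_0^2\ \text{ for } |y|\le R_1,\qquad \Gamma(y)=\kappa\ell_k^2\ \text{ for } 2R_k\le|y|\le R_{k+1}. \tag{14}
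$$

These choices give

$$
aL/4\ge2\beta\ge2c+1,\qquad \kappa L\ge1,\qquad \omega^\star\ge\ell_0+1. \tag{15}
$$

The closed-loop error state is $E=\operatorname{col}(\zeta,\xi,z,\omega-\omega^\star,\eta-\eta^\star)$.

Put $\lambda_k=\max\{\omega,\ell_k\}$. Then $\lambda_k\ge L$ and $\dot\lambda_k\ge-\lambda_k$. With $Z$ computed for $\lambda=\lambda_k$, define

$$
V_k=\max\big\{e^{\beta(3/2-\omega/\ell_k)}U,\ W\big\}.
$$

If $\omega\ge-\ell_k$, then

$$
\|Z\|\le V_k\le(c_2/c_1)\|Z\|. \tag{16}
$$

The first entry of $V_k$ handles the times when the gain is too low to stabilize. At such times, either the output is small and $U$ decreases, or the output is large and the rise of $\omega$ offsets the growth of $U$.

**Lemma 4.** *Take $\lambda=\lambda_k$. At almost every time at which $\omega\ge-\ell_k$, $\|\delta\|\le R_k$, $\|\pi\|\le1$ and $V_k\ge c_2R_k$,*

$$
\dot V_k\le\Big(-\frac{aL}4+c\frac{|\dot\lambda_k|}{\lambda_k}\Big)V_k. \tag{17}
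$$

*If also $V_k\le(c_2+1)R_k$, then $\dot V_k\le0$.*

*Proof.* By (16), both $U$ and $W$ are at least $c_1R_k$. Since $e^{\beta/2}>c$, the entry $W$ can be active only if $\omega>\ell_k$, and the other entry only if $\omega<2\ell_k$.

If $W$ is active, then $\lambda_k=L$, and (17) follows from (12) and $2cR_k\le aW/4$.

If the other entry is active, then $L\le\lambda_k\le2\ell_k$ and

$$
\dot V_k/V_k\le\dot U/U+2\beta-\beta\Gamma(y)/\ell_k .
$$

Suppose first that $|y|\le2R_k$. Then $c(|y|+|\nu|+\|\pi\|)\le4cR_k\le aU/2$, so (11) and (15) give (17).

Suppose next that $|y|>2R_k$. Then $\beta\Gamma(y)/\ell_k\ge5c\ell_k$ by (14). Also $|y|+|\nu|+\|\pi\|\le U+3R_k\le2U$. Hence

$$
\dot V_k/V_k\le4c\ell_k+2\beta-5c\ell_k+c|\dot\lambda_k|/\lambda_k .
$$

This gives (17), because $2\beta\le aL/4\le\ell_k/2$.

Finally, $V_k\le(c_2+1)R_k$ implies $|y|\le R_{k+1}$, and thus $\Gamma(y)\le\kappa\ell_k^2$. Where $\omega\le\ell_k$, we have $\dot\lambda_k=0$ almost everywhere. Where $\omega>\ell_k$, we have $\lambda_k=L$ and $-L\le\dot\lambda_k\le\kappa L^2$. In both cases $c|\dot\lambda_k|/\lambda_k\le c\kappa L=aL/8$, so $\dot V_k\le0$. ∎

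### C. Nonadaptive robust output regulation

We say that a solution is *at level $k$ from $t_0$ on* if

$$
\omega\ge-\ell_k,\qquad V_k\le c_2R_k,\qquad\|\zeta\|\le\bar\zeta_k\qquad\text{for all }t\ge t_0 .
$$

The next lemma shows that every solution starts at some level and descends to the level set by $\delta$.

**Lemma 5.** *There are numbers $B_k$, $B_k'$, $T_k$ such that the following holds whenever $R_k\ge\max\{\|E(0)\|,\gamma(\|E(0)\|),\|\delta\|_\infty\}$.*

*(a) The solution of (8), (9) exists for all $t\ge0$, is at level $k$ from time $0$ on, and satisfies $\|E\|\le B_k$.*

*(b) If $\|\delta\|_\infty\le R_{k'}$ with $k'\le k$, then from $T_k$ on the solution is at level $k'$ and $\|E\|\le B'_{k'}$. If $k'=0$, then also $|\omega-\omega^\star|\le1$ from $T_k$ on.*

*Proof.* (a) Since $\Gamma\ge\omega^\star$, we have $\omega(t)\ge\omega^\star-R_ke^{-t}\ge-\ell_k$. By (16), $V_k(0)\le c_2R_k$.

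As long as $V_k\le(c_2+1)R_k$, we have $\|(\xi_1,\delta)\|\le R_{k+1}$. Then (B1) gives $\|\zeta\|\le\bar\zeta_k$, and (13) gives $\|\pi\|\le1$. By the last assertion of Lemma 4, $V_k$ cannot exceed $c_2R_k$.

Thus $\Gamma(y)\le\kappa\ell_k^2$. This bounds $\omega$, then $\xi$ and $u$, and then $\eta$, by numbers that depend only on $k$. Global existence follows.

(b) By (a), there is $\Omega$, depending only on $k$, with $1\le\lambda_l\le\Omega$ for all $l\le k$. Moreover, $\omega\ge0$ for $t\ge\ln R_k$. Suppose that the solution is at level $l+1$ from some $t_0\ge\ln R_k$ on, where $k'\le l<k$. We show that it reaches level $l$ within a time that depends only on $k$.

We first bound $Z$ at the lower scale $\lambda_l$. Fix $t_1\ge t_0+\ln\Omega$, and on $[t_0,t_1]$ use the scale

$$
\lambda(t)=\lambda_l(t_1)\,e^{t_1-t}.
$$

Since $\dot\lambda_l\ge-\lambda_l$, we have $\lambda\ge\lambda_l\ge\max\{L,\ell_l\}$ on this interval. Also $\lambda(t_0)\ge\Omega\ge\lambda_{l+1}(t_0)$. Therefore $U(t_0)\le cV_{l+1}(t_0)\le cR_{l+2}$.

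As long as $U\le c_1R_{l+2}$, (13) gives $\|\pi\|\le1$. Furthermore, $|y|\le R_{l+2}$ and $c|\dot\lambda|/\lambda=c\le a\lambda_*/2$. Hence (11) yields

$$
\dot U\le\lambda_*\big(-aU/2+3cR_{l+2}\big).
$$

So $U$ never exceeds $6cR_{l+2}/a$, which is less than $c_1R_{l+2}$. At $t=t_1$, the scale equals $\lambda_l(t_1)$. Since $t_1$ was arbitrary, we conclude that, at the scale $\lambda_l$,

$$
\|\pi\|\le1\quad\text{and}\quad V_l\le c_2R_{l+2}\qquad\text{for }t\ge t_0+\ln\Omega .
$$

Lemma 4 now applies to $V_l$. Because $|\dot\lambda_l|/\lambda_l\le\dot\lambda_l/\lambda_l+2$, inequalities (15) and (17) give

$$
\tfrac d{dt}\ln\big(V_l\lambda_l^{-c}\big)\le-1\qquad\text{while }V_l\ge c_2R_l .
$$

Thus $V_l\le c_2R_l$ is reached within a further time $2\ln Q+c\ln\Omega$. This bound persists, by the last assertion of Lemma 4. From then on $\|(\xi_1,\delta)\|\le R_{l+1}$, and (B1) gives $\|\zeta\|\le\bar\zeta_l$ after a further time that depends only on $k$. Induction brings the solution to level $k'$.

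At level $k'$, we have $\omega^\star\le\Gamma(y)\le\kappa\ell_{k'}^2$. The filters for $\omega$ and $\eta$ forget their initial states exponentially, and those states are bounded by (a). The remaining claims follow after enlarging $T_k$. ∎

**Lemma 6.** *Under Assumption 1 and (B1)–(B3), if $\ell_0$ is large enough, then (8), (9) is eISS with state $E$ and input $\delta$. Moreover, $\limsup_{t\to\infty}|\xi_1(t)|\le G_0\|\delta\|_\infty$, where $G_0$ depends only on $m$ and $b_\pm$.*

*Proof.* First let $\|\delta\|_\infty\le1$. Consider a solution from a time on which it is at level $0$ with $|\omega-\omega^\star|\le1$. Then $\omega-\omega^\star$ decays like $e^{-t}$, and $\lambda_0=L=\omega$. Also $\|Z\|\le c_2$ and $\|\zeta\|\le\bar\zeta_0$. These two bounds do not depend on $\ell_0$.

We use a scaled form of the internal model coordinate of [8],

$$
\bar\eta=(\omega^\star)^{-m}\big(\eta-\eta^\star-b^{-1}N\xi_m\big).
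$$

By (5), (8) and (9),

$$
\dot{\bar\eta}=M\bar\eta+(\omega^\star)^{-m}\Big[\Big(b^{-1}MN-\frac{db^{-1}}{dt}N\Big)\xi_m-b^{-1}Ng_m\Big].
$$

Since $\xi_m=L^{m-1}X_m$, Lemma 2 bounds the forcing term by $o(1)\|(Z,\zeta,\delta)\|$ as $\ell_0\to\infty$. Since $\chi$ is globally Lipschitz, we similarly have $\|\pi\|\le O(1)\|\bar\eta\|+o(1)\|(Z,\zeta,\delta)\|$.

We now use (12), the stability of $M$, and (B1), noting that $\gamma$ is linearly bounded on bounded intervals. For all times $t\ge s$ in the period considered,

$$
\begin{aligned}
\|Z(t)\|&\le C_0e^{-a_1(t-s)}\|Z(s)\|+\tfrac{2c}a\|\delta\|_\infty+C_0\|\bar\eta\|_{[s,t]}+\varepsilon\|(Z,\zeta,\delta)\|_{[s,t]},\\
\|\bar\eta(t)\|&\le C_0e^{-a_1(t-s)}\|\bar\eta(s)\|+\varepsilon\|(Z,\zeta,\delta)\|_{[s,t]},\\
\|\zeta(t)\|&\le C_0e^{-a_1(t-s)}\|\zeta(s)\|+C_0\|Z\|_{[s,t]}+C_0\|\delta\|_\infty .
\end{aligned}
$$

Here $C_0\ge1$ and $a_1>0$ are independent of $\ell_0$, while $\varepsilon\to0$ as $\ell_0\to\infty$. Fix $\ell_0$ so that $4C_0(1+4C_0)\varepsilon\le1/2$. Then $Y=\max\{\|Z\|,\,4C_0\|\bar\eta\|,\,\|\zeta\|/(4C_0)\}$ satisfies

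$$
Y(t)\le C_0e^{-a_1(t-s)}Y(s)+\tfrac12\|Y\|_{[s,t]}+c_1\|\delta\|_\infty .
$$

Let $\bar Y(s)=\sup_{t\ge s}Y(t)$, which is finite by Lemma 5. Choose $T$ with $C_0e^{-a_1T}\le1/4$. We obtain

$$
\bar Y(s)\le2C_0Y(s)+2c_1\|\delta\|_\infty,\qquad\bar Y(s+T)\le\tfrac34\bar Y(s)+c_1\|\delta\|_\infty .
$$

Hence $\limsup|\xi_1|\le4c_1\|\delta\|_\infty$. Since $Y+|\omega-\omega^\star|$ is equivalent to $\|E\|$ in this period, there are $C_1\ge1$ and $a_2>0$ with

$$
\|E(t)\|\le C_1e^{-a_2(t-s)}\|E(s)\|+C_1\|\delta\|_\infty . \tag{18}
$$

It remains to combine (18) with Lemma 5. Put $\rho=\|E(0)\|$ and $\bar\delta=\|\delta\|_\infty$. Let $k(s)$ be the least $k$ with $R_k\ge\max\{s,\gamma(s)\}$, and let $k'$ be the least index with $R_{k'}\ge\bar\delta$. Writing $k=k(\rho)$, we have for all $t\ge0$

$$
\|E(t)\|\le
\begin{cases}
C_1\rho\, e^{-a_2t}+C_1\bar\delta,&\bar\delta\le1,\ k=0,\\
C_1B_ke^{a_2(T_k-t)}+C_1\bar\delta,&\bar\delta\le1,\ k>0,\\
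B_{k(\bar\delta)},&\bar\delta>1,\ \rho\le\bar\delta,\\
B_ke^{a_2(T_k-t)}+B'_{k'},&\bar\delta>1,\ \rho>\bar\delta.
\end{cases}
$$

Since $k(\rho)=0$ for small $\rho$, these bounds imply an estimate of the form (6). Finally, if $\bar\delta>1$, then eventually $|\xi_1|\le c_2R_{k'}\le c_2Q\bar\delta$. So we may take $G_0=\max\{4c_1,c_2Q\}$. ∎

Lemma 6 assumes eISS of the preceding blocks and returns eISS of the enlarged system, so it can be iterated. Put $p_{r+1}=n+1$, $m_k=p_{k+1}-p_k$ and $\alpha_0=0$. For $k=1,\dots,r$, let $(A_k,B_k,C_k)$ denote the chain of $m_k$ integrators, and define

$$
\begin{aligned}
\dot z_k&=L_k\big(A_kz_k+H_k(y_k-\alpha_{k-1}-C_kz_k)\big),\\
\dot\omega_k&=-\omega_k+\Gamma_k(y_k-\alpha_{k-1}),\qquad L_k=\Lambda_k(\omega_k),\\
\dot\eta_k&=M_k\eta_k+N_k\alpha_k,\\
\alpha_k&=L_k^{m_k}K_kz_k+\chi_k(\eta_k),\qquad u=\alpha_r .
\end{aligned} \tag{19}
$$

**Theorem 1.** *Under Assumptions 1–3, Problem 1 is solved by a control law of the form (19). Moreover,*

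$$
\limsup_{t\to\infty}|e(t)|\le G\|\delta\|_\infty, \tag{20}
$$

*where $G$ depends only on $n$, $b_-$ and $b_+$.*

*Proof.* Let $\epsilon_1=e$, let $\epsilon_k=x_{p_k}-\alpha_{k-1}$ for $2\le k\le r$, and let $\epsilon_{r+1}=0$. In block $k$, use the coordinates

$$
\xi_1=\epsilon_k,\qquad\xi_i=x_{p_k+i-1}-\mathbf x_{p_k+i-1},\quad2\le i\le m_k .
$$

We prove by induction that the first $k$ blocks, together with their controllers, form an eISS system with a regular right-hand side and input $(\epsilon_{k+1},\delta)$.

Let $\zeta$ be the error state of the first $k-1$ controlled blocks, which is absent for $k=1$. For $k\ge2$, (5) and (19) give

$$
\alpha_{k-1}-\mathbf x_{p_k}=L_{k-1}^{m_{k-1}}K_{k-1}z_{k-1}+\chi_{k-1}(\eta_{k-1})-\chi_{k-1}(\eta_{k-1}^\star). \tag{21}
$$

This is a regular function of the controller errors and contains no direct noise term. Because the controller is smooth, its time derivative is a regular function of $(\zeta,\delta)$.

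For $k<r$, we have $x_{p_{k+1}}-\mathbf x_{p_{k+1}}=(\alpha_k-\mathbf u_k)+\epsilon_{k+1}$. Thus block $k$ has the form (8), with control $\alpha_k$, disturbance input $(\epsilon_{k+1},\delta)$, and measurement $y_k-\alpha_{k-1}=\xi_1+\nu_k$. Its input gain is $1$ for $k<r$ and $b$ for $k=r$. The function $g_i$ equals

$$
f_{p_k+i-1}(x,\mu)-f_{p_k+i-1}(\mathbf x,\mu)+d_{p_k+i-1},
$$

with $\epsilon_{k+1}$ added if $i=m_k$, and with the derivative of (21) subtracted if $i=1$ and $k\ge2$. These functions are regular and triangular.

When $(\zeta,\xi_1)$ is bounded, so are $x_1,\dots,x_{p_k}$. The other coordinates of the block differ from the original states by bounded shifts. Hence Assumption 3 gives (B2). The induction hypothesis gives (B1), and Assumption 2 gives (B3). Lemma 6 completes the induction step.

Let $\vartheta^\star$ collect the values $(0,\omega_k^\star,\eta_k^\star)$. The final error state and the state in Problem 1 differ only by the terms (21). So the norm of each is bounded by $\gamma_1$ of the norm of the other, for some $\gamma_1\in\mathcal K_\infty$ with $\gamma_1(s)/s$ nondecreasing. Such a change of coordinates preserves (6), because

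$$
\gamma_1(e^{-a_0t}s+s')\le e^{-a_0t}\gamma_1(2s)+\gamma_1(2s').
$$

Finally, applying Lemma 6 from arbitrarily late initial times gives

$$
\limsup|\epsilon_k|\le G_0\big(\|\delta\|_\infty+\limsup|\epsilon_{k+1}|\big),
$$

with $G_0$ the largest of the block constants. Iterating from $k=r$ down to $k=1$ proves (20). ∎

**Remark 2.** The law (19) contains no parameter estimate and no monotonically growing gain. Each $L_k$ is the output of a stable filter, and it returns exponentially to its nominal value when $\delta=0$. The proof also covers unmeasured inverse dynamics whose error system is regular and eISS with input $(e,\delta)$, provided that Assumption 3 holds uniformly for bounded values of their state. They serve as $\zeta$ in the first step.

### D. Necessity of the sensor condition

A *causal law* is any rule that determines the input on $[0,t)$ from the measurements on $[0,t)$, for every $t$. It may be time-varying, discontinuous or infinite-dimensional. In this subsection $d=0$.

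A noise is *$\bar\nu$-admissible* if all its components are bounded by $\bar\nu$. A causal law is *$\bar\nu$-complete* if, for every initial state and every such noise, a closed-loop solution exists and every solution extends to $[0,\infty)$ with a locally integrable input. For a smooth law as in Problem 1, failure of completeness means a finite escape time.

Fix $2\le j\le i\le n$, and suppose that $p:=p(i)<j$. Consider the known plant

$$
\dot x_k=x_{k+1}\ \ (k\ne i),\qquad\dot x_i=x_{i+1}+f(x_j),\qquad x_{n+1}:=u,\qquad e=x_1, \tag{22}
$$

where $f$ is continuously differentiable and nondecreasing.

**Lemma 7.** *There is $\tau>0$, depending only on $n$, with the following property. Let $s_l>0$ and $L_l\ge4$, $l\ge0$, be sequences whose consecutive ratios lie in $[1,1+\tau]$ and which satisfy*

$$
f'(s)\ge L_l^{\,i-j+1}\ \text{ for }|s|\ge s_l,\qquad 8s_l(4/L_l)^{j-p}\le\bar\nu. \tag{23}
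$$

*Suppose that a causal law is $\bar\nu$-complete for (22). Then $\sum_l1/L_l=\infty$. Moreover, there are arbitrarily large times $t$ at which $\|x(t)\|\ge2s_0/\sqrt n$ for some closed-loop solution with $\|x(0)\|\le4s_0$ and $\bar\nu$-admissible noise.*

*Proof.* For a given input, let $x^\theta$ be the solution with $x_j(0)=\theta$ and all other initial coordinates zero. For $\theta^-\le\theta^+$, the difference $\Delta=x^{\theta^+}-x^{\theta^-}$ solves a linear system with nonnegative coefficients. Hence $\Delta\ge0$ componentwise, and $\Delta_k=0$ for $k>i$. In particular, the intermediate solutions exist as long as the two outer ones do.

Define the linear functionals

$$
\Sigma_l(\Delta)=\sum_{k=j}^iL_l^{\,j-k}\Delta_k,\qquad\Pi_l(\Delta)=\sum_{k=1}^{j-1}(L_l/4)^{j-k}\Delta_k .
$$

By (23), $f(s+\Delta_j)-f(s)\ge L_l^{i-j+1}(\Delta_j-2s_l)$ for every $s$. Therefore

$$
\dot\Sigma_l\ge L_l(\Sigma_l-2s_l),\qquad\dot\Pi_l\le\tfrac14L_l(\Pi_l+\Sigma_l). \tag{24}
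$$

Put $q=(1+\tau)^{n+1}$, and choose $\tau>0$ so small that

$$
(4+8q)(4q-1)^{1/4}-8q\le8/q. \tag{25}
$$

This is possible because $12\cdot3^{1/4}-8<8$.

We construct increasing times $t_l$, nested intervals $J_l=[\theta_l^-,\theta_l^+]$, and one record of inputs and measurements with two properties:

1. For every $\theta\in J_l$, $x^\theta$ is a closed-loop solution up to time $t_l$, with this record and $\bar\nu$-admissible noise.
2. At time $t_l$, the difference of the two outer solutions satisfies $\Sigma_l=4s_l$ and $\Pi_l\le4s_l$.

Start with $t_0=0$ and $J_0=[0,4s_0]$. Given stage $l$, continue $x^{\theta_l^-}$ in closed loop with zero noise. This extends the record. Drive the other solutions with the same input, and let $t_{l+1}$ be the first time at which $\Sigma_{l+1}=8s_{l+1}$.

At $t_l$, we have $\Sigma_{l+1}\le\Sigma_l<8s_{l+1}$. Until $t_{l+1}$, we have $\Sigma_l\le8qs_l$, so the difference cannot escape, by (24). The same inequalities and (25) give

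$$
t_{l+1}-t_l\le\frac{\ln(4q-1)}{L_l},\qquad\Pi_l\le\frac{8s_l}q\ \text{ on }[t_l,t_{l+1}]. \tag{26}
$$

For $k\le p$, it follows that $\Delta_k\le8s_l(4/L_l)^{j-k}\le\bar\nu$. There is no sensor with index in $\{p+1,\dots,i\}$, and $\Delta_k=0$ for $k>i$. So every $\theta\in J_l$ is consistent with the record up to $t_{l+1}$ under admissible noise.

At $t_{l+1}$, we have $\Sigma_{l+1}=8s_{l+1}$ and $\Pi_{l+1}\le q\Pi_l\le8s_{l+1}$. By continuity in $\theta$, we can split $J_l$ into two intervals, each with $\Sigma_{l+1}=4s_{l+1}$. Since $\Pi_{l+1}$ is additive over the two parts, one of them has $\Pi_{l+1}\le4s_{l+1}$. Take that part as $J_{l+1}$. This completes the construction.

We claim that $t_l\to\infty$. Suppose instead that $t_l\to t_\infty<\infty$. The endpoints of $\bigcap_lJ_l$ give closed-loop solutions on $[0,t_\infty)$ with admissible noise. By completeness, they extend to $t_\infty$ and their common input is integrable. By continuous dependence on $\theta$, the solutions $x^{\theta_l^\pm}$ are uniformly bounded on $[0,t_\infty]$ for large $l$.

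Then $s_l$ is bounded by property 2, and $L_l$ is bounded by (23). Hence, for large $l$, $\dot\Sigma_l\le C_2\Sigma_l$ during stage $l$, with $C_2$ independent of $l$. But $\Sigma_l$ at least doubles during stage $l$. The stage lengths are therefore bounded below, which is a contradiction.

Now (26) gives $\sum_l1/L_l=\infty$. Property 2 gives $\|\Delta(t_l)\|\ge4s_0/\sqrt n$, so one of the two outer solutions has norm at least $2s_0/\sqrt n$ at $t_l$. ∎

**Theorem 2.** *For a growth class $\mathcal C(\phi)$ and a sensor set $\mathcal P$, the following statements are equivalent.*

*(i) $\mathcal P\cap I_{ij}\ne\emptyset$ for all $2\le j\le i\le n$.*

*(ii) Problem 1 is solvable for every system in $\mathcal C(\phi)$ that satisfies Assumptions 1 and 2.*

*(iii) Every such system admits a causal law that is $\bar\nu$-complete for all $\bar\nu$ and gives, for $d=0$,*

$$
\|x(t)\|\le\beta_0(\|x(0)\|,t)+\gamma_0(\|\nu\|_\infty), \tag{27}
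$$

*where $\gamma_0$ and $\beta_0(\cdot,t)$ are nondecreasing, $\beta_0(s,t)\to0$ as $t\to\infty$, and $\gamma_0(0)>0$ is allowed.*

*Suppose, in addition, that $\mathcal P$ misses some $I_{ij}$ and that, with $p=p(i)$,*

$$
\liminf_{s\to\infty}\phi_{ij}(s)\,s^{-\frac{i-p+1}{j-p}}>0. \tag{28}
$$

*Then there are a smooth plant (22) in $\mathcal C(\phi)$ and a number $\bar\nu$ for which no causal law is $\bar\nu$-complete. If the limit in (28) is infinite, this holds for every $\bar\nu>0$.*

*Proof.* (i)⇒(ii). Let $p=p(i)<j\le i$. The interval $I_{ij}$ has right endpoint $i$ and contains a sensor, so it contains $p$. Thus $\phi_{ij}(s)=o(s^{(i-p+1)/(j-p)})$. By (7), Assumption 3 holds, and Theorem 1 applies.

(ii)⇒(iii). Fix $\vartheta(0)=0$, and use (6) and the boundedness of $\mathbf x$ and $\vartheta^\star$ on $\mathbb M$.

(iii)⇒(i). Suppose that $\mathcal P$ misses $I_{ij}$. Then $p=p(i)<j$ and $p\notin I_{ij}$. Replace $c_{ij}$ by zero on $(-\infty,1)$, and convolve it with a smooth probability density supported in $[0,1]$. Call the result $\tilde c$, and set

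$$
f(s)=\int_0^s\tilde c(|s'|)\,ds'.
$$

This function is smooth, odd and nondecreasing. It satisfies $|f(s)|\le\phi_{ij}(|s|)$, and $f'(s')\ge c_{ij}(s/2)$ for $|s'|\ge s\ge2$. The plant (22) therefore belongs to $\mathcal C(\phi)$. Its steady state is zero, so Assumptions 1 and 2 hold.

Since $p\notin I_{ij}$, there are $\varepsilon>0$ and arbitrarily large $s$ with

$$
c_{ij}(s/2)\ge\big(\varepsilon s^{1/(j-p)}\big)^{i-j+1}. \tag{29}
$$

For such $s$, apply Lemma 7 to the constant sequences $s_l=s$ and $L_l=\varepsilon s^{1/(j-p)}\ge4$. Condition (23) holds with $\bar\nu=8(4/\varepsilon)^{j-p}$, which does not depend on $s$. Letting $t\to\infty$ in (27) gives

$$
2s/\sqrt n\le\gamma_0(\sqrt n\,\bar\nu).
$$

This is impossible for large $s$.

Under (28), inequality (29) holds for all large $s$. Take $s_0$ large, $s_l=(1+\tau)^ls_0$ and $L_l=\varepsilon s_l^{1/(j-p)}$. Then (23) holds with the same $\bar\nu$, while $\sum_l1/L_l<\infty$. By Lemma 7, no causal law is $\bar\nu$-complete. If the limit in (28) is infinite, $\varepsilon$ can be taken arbitrarily large, which makes $\bar\nu$ arbitrarily small. ∎

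**Corollary 1.** *The smallest size of a sensor set satisfying the conditions of Theorem 2 equals the largest number of pairwise disjoint sets among $\{1\}$ and the intervals $I_{ij}$.*

*Proof.* Disjoint intervals need distinct sensors. For the reverse inequality, use the classical greedy rule: repeatedly place a sensor at the smallest right endpoint of an interval that has not yet been met. The intervals that trigger these placements are pairwise disjoint. ∎

**Corollary 2.** *Let $n\ge2$ and $\mathcal P=\{1,n\}$, and suppose that $f_1,\dots,f_{n-1}$ depend only on $(x_1,\mu)$. Under Assumptions 1 and 2, Problem 1 is solvable for every smooth $f_n$.*

*Proof.* Assumption 3 holds trivially for $1<i<n$ and imposes nothing on $f_1$ or $f_n$. Apply Theorem 1. ∎

**Remark 3.** For a power bound $\phi_{ij}(s)=s^\rho$ with $\rho>1$, the interval $I_{ij}$ consists of the positive integers $p$ with

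$$
j-\frac{i-j+1}{\rho-1}<p\le i,
$$

and (28) holds whenever this interval is missed. Theorem 2 is a statement about classes. An individual plant with a favorable structure, such as dissipative damping, may need fewer sensors than its class does.

## IV. Application to the Duffing System and to a Higher-Order System

Consider the Duffing system of [8] with an additional cubic velocity term,

$$
\dot x_1=x_2,\qquad\dot x_2=-w_1x_1-w_2x_1^3-w_3x_2+w_4x_2^3+u+v_2,\qquad e=x_1-v_1,
$$

where $\dot v_1=\sigma v_2$ and $\dot v_2=-\sigma v_1$ with $\sigma>0$. The steady state is given by $\mathbf x_1=v_1$, $\mathbf x_2=\sigma v_2$ and

$$
\mathbf u=(w_1-\sigma^2)v_1+w_2v_1^3+(w_3\sigma-1)v_2-w_4\sigma^3v_2^3 .
$$

By Remark 1, Assumption 2 holds if $\sigma$ is known, or if both harmonics of $\mathbf u$ are nonzero throughout $\mathbb M$.

If $w_4=0$, then $I_{22}=\{1,2\}$. Theorem 1 solves Problem 1 from the noisy error alone, so the velocity sensor and its internal model can be dropped.

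If $w_4$ is uncertain, then $I_{22}=\{2\}$, and Theorem 1 solves Problem 1 with both sensors noisy. The velocity sensor cannot be dropped if the parameter set contains a point with $w_1=w_2=w_3=0$ and $w_4>0$. Indeed, $v$ cancels in the differences used in Lemma 7, so that proof applies unchanged. With the error alone, no causal law is $\bar\nu$-complete for any $\bar\nu>0$.

The boundary between these two cases is quadratic growth. Take $\dot x_1=x_2$ and $\dot x_2=f(x_2)+u$, with $f(s)=w_0s\sqrt{1+s^2}$ and a known $w_0>0$. Since $f'(s)\ge2w_0|s|$, Lemma 7 applies with geometric $s_l$ and $L_l=2w_0s_l$. Position noise of amplitude $16/w_0$ therefore defeats every causal position feedback law. If $f(s)$ is divided by $\ln(2+s^2)$, Theorem 1 instead gives a smooth position feedback law that tolerates noise of every amplitude.

Finally, consider the stabilization of (2) with $n=6$, $h=0$,

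$$
f_4=w_1x_3^2,\qquad f_6=w_2x_5^2+w_3(e^{x_2}-1),
$$

and all other $f_i$ equal to zero. Take $\phi_{43}(s)=\phi_{65}(s)=s^2$, $\phi_{62}(s)=se^s$, and all other bounds equal to zero. The intervals that do not contain $1$ are

$$
I_{43}=\{2,3,4\},\qquad I_{65}=\{4,5,6\},\qquad I_{62}=\{2,\dots,6\}.
$$

The unique smallest sensor set for this class is $\{1,4\}$. The additional sensor belongs on $x_4$, a state that appears in none of the nonlinearities.

## V. Conclusion

For growth classes of lower triangular systems, under the stated compactness, gain-sign and internal model assumptions, global output regulation with ISS to sensor noise is possible exactly when the sensor set meets the intervals (1). In that case, a smooth cascade of stable filters and generic internal models solves the problem, with a linear asymptotic gain to the tracking error. Otherwise, the class contains a known plant for which every causal law fails. The gains produced by the proof are very conservative. Reducing them, and characterizing the sensor sets that suffice for an individual plant, are not addressed here.
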